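\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}

\begin{document}

\title{On the Second-Order Delay of Distributed Quickest Detection of Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor describes an i.i.d.\ stream to a detector at $R$ nats per sample. The detector observes a second stream, which becomes correlated with the first at an unknown time. It must raise an alarm quickly while keeping the mean time to a false alarm at least $e^b$. We assume that the joint law is strictly positive on finite alphabets and that the Ahlswede--Csisz\'ar exponent $\xi$ is strictly concave near $R$, with left derivative $\lambda$. When the link allows bursts of a sufficiently large constant times $\sqrt{b\log b}$ nats, we prove that the optimal delay, in the sense of Lorden or of Pollak, is
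\[
\frac{b+(1+o(1))\sqrt{(\lambda/2)\,b\log b}}{\xi(R)}.
\]
For smaller bursts, down to a constant-rate bit pipe, we determine the second term within a factor $\sqrt3$. Without compression this term is bounded. The converse covers causal encoders with unlimited memory and randomization. Under the same assumptions on the source and rate, we also treat the fixed-sample test of independence. A sensor that is not told the sample size $n$ misses the exponent by order $\sqrt{(\log n)/n}$ for all but a small fraction of sample sizes, and this order is achievable.
\end{abstract}

\section{Introduction}

Some events are visible to a sensor network only as a correlation between the readings of different devices. No single device notices them, so readings have to be compressed and brought together. Ahlswede and Csisz\'ar \cite{ac} found the best \textsc{Type II} error exponent $\xi(R)$ for testing independence when one of two streams is described at rate $R$.

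With event detection as their motivation, Espinosa, Silva and Piantanida \cite{esp} asked how well $\xi(R)$ predicts the performance at a finite sample size $n$. By concatenating short block codes, they came within $O(n^{-1/3}\log n)$ of the exponent. They conjectured that the communication constraint is the reason why this is slower than the centralized order $n^{-1/2}$.

If the sensor knows $n$, a single long block recovers the order $n^{-1/2}$. A sensor that monitors for an event does not know when the event begins or when the decision will be made, so one bit stream has to serve every window of time. Long blocks then keep the detector waiting, and short blocks waste rate. One might hope to avoid this conflict with tree codes or sliding-window codes. In lossless compression such a gain is real: redundancy can decay exponentially with delay, far faster than for block codes \cite{smfz}.

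This paper shows that the conflict cannot be avoided in the detection of dependence, and computes its cost.

\subsection{Summary of contributions}

The source law is assumed strictly positive on finite alphabets, and $\xi$ strictly concave near $R$.

\begin{enumerate}
\item We show that the slowdown conjectured in \cite{esp} does occur when the sensor is not told the sample size. Its order is $\sqrt{(\log n)/n}$ (Theorem~\ref{th:fixed}).

\item Our main result (Theorem~\ref{th:main}) concerns quickest detection with mean time to false alarm $e^b$, over links whose bursts are $O(\sqrt{b\log b})$. The optimal delay exceeds $b/\xi(R)$ by a term of order $\sqrt{b\log b}$. We find the exact constant when one block of the optimal length fits in a burst. Otherwise we find it within a factor $\sqrt3$.

\item Both converses rest on a new inequality for causal encoders (Proposition~\ref{prop:pin}). Informally, each time the sensor releases about $\ell$ nats on fresh samples, it loses about $\frac{\lambda}{2}\log\ell$ nats of evidence, where $\lambda$ is the slope of $\xi$. Later messages cannot recover this loss.
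\end{enumerate}

\subsection{Related works}

For a known sample size, Liu, van Handel and Verd\'u \cite{lhv} proved a converse with an $O(\sqrt n)$ second-order term for testing against independence. Recent work gives exponents for other pairs of hypotheses \cite{ww} and second-order asymptotics for Wyner--Ziv coding \cite{zhou}. The redundancy $\frac{\log l}{2l}$ of lossy block codes of length $l$ was studied in \cite{pilc,zyw}; see \cite{fan} for recent work. It was applied to independence testing in \cite{esp}. These converses concern one block encoded as a whole. Our main task is to show that the logarithmic losses accumulate along a stream that need not have any block structure.

Centralized quickest detection is classical \cite{page,lorden,pollak,moustakides,lai}. In the decentralized models of \cite{veeravalli,mei,fm}, each sensor can observe the change locally, and a bounded loss of delay is possible with few bits \cite{fm}. In our model the law of each stream is unchanged by the event. Changes in dependence are studied in \cite{cft} under a constraint on sampling rather than on rate. We know of no earlier second-order result for the present model.

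Section~\ref{sec:setting} defines the model. Sections~\ref{sec:fixed} and~\ref{sec:main} state the results, Section~\ref{sec:example} gives an example, and Section~\ref{sec:final} concludes. All proofs are in the Appendix.

\section{Problem Setting and Preliminaries}\label{sec:setting}

Let $P_{XY}$ be a law on a finite set $\X\times\mathbb{Y}$. Logarithms are natural, and $\D$ is the Kullback--Leibler divergence.

A \emph{streaming encoder} $f=(f_t)_{t\ge1}$ emits at time $t$ a discrete symbol $M_t=f_t(\omega,X_1^t)$. The random seed $\omega$ is independent of the data. We use two constraints.
\begin{itemize}
\item The encoder has \emph{rate $R$} if $M_1^t$ takes at most $e^{tR}$ values for every $t$.
\item It fits an \emph{$(R,B)$ link} if, for all $0\le s<t$, each possible $M_1^s$ has at most $e^{(t-s)R+B}$ possible continuations $M_{s+1}^t$. We call $B$ the burst allowance.
\end{itemize}
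The \emph{constant-rate pipe}, which has carried exactly $\lfloor tR/\log 2\rfloor$ bits by time $t$, satisfies the second constraint with $B=\log2$.

In the \emph{fixed-sample test}, the pairs $(X_i,Y_i)$ are i.i.d.\ with law $P_{XY}$ under $H_0$ and $P_XP_Y$ under $H_1$. Let $\beta_n(\epsilon,f)$ be the least \textsc{Type II} error probability of a test based on $(M_1^n,Y_1^n)$ whose \textsc{Type I} error probability is at most $\epsilon$.

In \emph{quickest detection}, the pairs are independent, with law $P_XP_Y$ for $i\le\nu$ and $P_{XY}$ for $i>\nu$. We write $\E_\nu$ for the corresponding expectation. An alarm is a stopping time $\tau$ of the detector's filtration $\mathcal F_t=\sigma(M_1^t,Y_1^t)$. Its Pollak and Lorden delays are, respectively,
\[
\sup_{\nu\ge0}\E_\nu[\tau-\nu\mid\tau>\nu]
\qquad\text{and}\qquad
\sup_{\nu\ge0}\operatorname*{ess\,sup}\E_\nu[(\tau-\nu)^+\mid\mathcal F_\nu].
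\]
Let $\mathsf D_{\rm P}(b,R,B)\le\mathsf D_{\rm L}(b,R,B)$ be their infima over all encoders that fit an $(R,B)$ link and all alarms with $\E_\infty\tau\ge e^b$.

\subsection{Review of centralized results}

Suppose that $P_{XY}$ is strictly positive, that $I(X;Y)>0$, and that the detector sees both streams. Then the optimal delay is $b/I(X;Y)+O(1)$ under either criterion \cite{lorden,pollak,moustakides}. Page's CUSUM rule \cite{page} attains it.

\subsection{Review of distributed results}

With the best encoder for each $n$, the \textsc{Type II} error exponent is \cite{ac}
\[
\xi(R)=\max\{I(U;Y):\ U-X-Y\text{ is a Markov chain},\ I(U;X)\le R\}.
\]
The maximum is attained by a finite-valued $U$. The function $\xi$ is concave and nondecreasing, and $\xi(0)=0$.

\begin{assumption}\label{as}
$P_{XY}(x,y)>0$ for all $(x,y)$, and $\xi$ is strictly concave on a neighborhood of the rate $R>0$.
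\end{assumption}

The positivity condition is also used in \cite{esp}. We abbreviate $\xi=\xi(R)$ and write
\[
\lambda=\text{the left derivative of $\xi(\cdot)$ at }R,\qquad \xi_0=\xi-\lambda R.
\]
Under Assumption~\ref{as}, the supporting line $r\mapsto\xi_0+\lambda r$ meets the graph of $\xi(\cdot)$ only at $r=R$. In particular, $\lambda>0$ and $\xi_0>0$.

\section{Fixed-Sample Result}\label{sec:fixed}

We measure the error of the exponential approximation by
\[
\Gap_n=n\xi+\log\beta_n(\epsilon,f).
\]
For any one value of $n$, an encoder designed for that value achieves $\Gap_n\le O(\sqrt n)$; see Appendix~\ref{app:code}. The next theorem shows that a single streaming encoder can do this only on a set of sample sizes of density zero.

\begin{theorem}\label{th:fixed}
Let Assumption~\ref{as} hold and fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[i)] For every streaming encoder of rate $R$ and every $\alpha>0$,
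\[
\limsup_{n\to\infty}\frac1n\Big|\Big\{t\le n:\ \Gap_t\le\alpha\sqrt{n\log n}\Big\}\Big|
\le\frac{2\alpha^2}{(1-\epsilon)\lambda\xi_0}.
\]
\item[ii)] Some deterministic streaming encoder of rate $R$ satisfies $\Gap_n\le(1+o(1))\sqrt{2\lambda\xi\,n\log n}$.
\end{itemize}
\end{theorem}

Lowering $\epsilon$ can only increase the gap. Part i) therefore also applies to the vanishing \textsc{Type I} restrictions considered in \cite{esp}. The proof is in Appendix~\ref{app:fixed}.

\section{Quickest Detection Result}\label{sec:main}

Define
\begin{equation}\label{eq:lb}
l_b=\frac1\xi\sqrt{\frac\lambda2\,b\log b}.
\end{equation}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, and let $B=B(b)$ satisfy $\log2\le B=O(l_b)$. Let $\mathsf D$ denote either $\mathsf D_{\rm P}(b,R,B)$ or $\mathsf D_{\rm L}(b,R,B)$. As $b\to\infty$:
\begin{itemize}
\item[i)] $\mathsf D\ge b/\xi+(1-o(1))\,l_b$.
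\item[ii)] If $B\ge Rl_b$, then $\mathsf D=b/\xi+(1+o(1))\,l_b$.
\item[iii)] $\mathsf D\le b/\xi+(\sqrt3+o(1))\,l_b$, and this bound is achieved over the constant-rate pipe.
\end{itemize}
\end{theorem}

The converse is proved in Appendix~\ref{app:converse}, and the direct parts in Appendix~\ref{app:direct}.

\subsection{Discussion of Theorem \ref{th:main}}

\textbf{(i)} The exponent $\xi$ predicts the delay correctly to first order. The error of this prediction is unbounded, whereas it is bounded in the centralized problem.

\textbf{(ii)} In part ii), the optimal scheme concatenates block codes, as in \cite{esp}, and applies CUSUM to the decoded symbols. The block length is $l_b$, and the block boundaries are shifted at random from time to time. No other causal encoder improves the second-order term.

\textbf{(iii)} The converse remains valid if the detector is given the seed $\omega$. The direct parts need only private randomness at the sensor.

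\subsection{Interpretation of Theorem \ref{th:main}}

A block of length $l$ supplies about $l\xi-\frac\lambda2\log l$ nats of evidence. The detector needs $b$ nats, or about $b/(l\xi)$ blocks. For $l$ of order $l_b$, making up the logarithmic losses takes about $l_b^2/(2l)$ extra samples. The detector also waits $l/2$ samples on average for the last block to end. The sum of the two terms is smallest at $l=l_b$, where it equals $l_b$.

The converse finds these two terms inside an arbitrary encoder. Given a message, the source has its original law restricted to a small set. An efficient encoder must make this law look like a mixture of product laws with full support. We show that every small set has a subset that carries almost all of its mass and has probability at most about $\ell^{-1/2}$ under each such product law. Here $\ell$ is roughly the number of samples involved. This costs $\frac12\log\ell$ nats of rate at each substantial update. Between updates, the detector learns almost nothing about new samples.

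\section{Application Example}\label{sec:example}

Let $X$ be a uniform bit, and let $Y$ be its output through a binary symmetric channel with crossover probability $p\in(0,\frac12)$. Write $R=\log2-h(q)$, where $h$ is the binary entropy and $q\in(0,\frac12)$. Put $v=p(1-q)+q(1-p)$. By \cite{wz}, the function $\xi$ is strictly concave on $(0,\log2)$, with
\[
\xi(R)=\log2-h(v),\qquad
\lambda=(1-2p)\,\frac{\log((1-v)/v)}{\log((1-q)/q)}.
\]
Both theorems thus apply at every rate in $(0,\log2)$.

For $p=0.1$ and half a bit per sample, $\xi\approx0.210$ and $\lambda\approx0.560$. With $e^b=10^9$, the two terms in part ii) are $b/\xi\approx99$ and $l_b\approx20$ samples. These numbers evaluate an asymptotic formula and are not finite-$b$ guarantees.

\section{Summary and Concluding Remarks}\label{sec:final}

Under Assumption~\ref{as}, causal compression adds a term of order $\sqrt{n\log n}$ to the error of the exponential approximation. Over links with $B=O(l_b)$, it adds a term of order $\sqrt{b\log b}$ to the detection delay, and we have found its constant when $B\ge Rl_b$.

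We have not determined the constant in Theorem~\ref{th:fixed}, or the constant in Theorem~\ref{th:main} when $B<Rl_b$. Theorem~\ref{th:main} does not cover bursts of larger order than $l_b$. Neither theorem covers rates on a linear piece of $\xi$.

\appendix

Throughout, $c$ and $C$ are positive constants that depend only on $(P_{XY},R)$ and may change from line to line. We write $W=P_{Y|X}$, and $\mu W$ for the output law of the memoryless channel $W$ with input law $\mu$. Unless stated otherwise, the pairs $(X_i,Y_i)$ are i.i.d.\ with law $P_{XY}$. A random variable is $o_P(\ell)$ if its ratio to $\ell$ tends to zero in probability.

\subsection{The deficit of a posterior law}\label{app:deficit}

We use the envelope description of $\xi$ from \cite{witsenhausen}. At $p=P_X$, the upper concave envelope of $p\mapsto\D(pW\|P_Y)-\lambda\D(p\|P_X)$ equals $\max_U\{I(U;Y)-\lambda I(U;X)\}=\xi_0$. The envelope has a supporting hyperplane at this interior point. Hence there is $g:\X\to\mathbb R$ with $\E g(X)=\xi_0$ such that, for every law $p$ on $\X$,
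\[
\Delta(p)\triangleq\sum_xp(x)g(x)+\lambda\D(p\|P_X)-\D(pW\|P_Y)\ge0.
\]

\begin{lemma}\label{lem:kkt}
There is $c_0>0$ such that $\Delta(p)\ge c_0$ whenever $\min_xp(x)\le c_0$. If $\Delta(p)=0$, then for every $x$,
\begin{equation}\label{eq:kkt}
\sum_yW(y|x)\log\frac{pW(y)}{P_Y(y)}=\lambda\log\frac{p(x)}{P_X(x)}+g(x).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose $p(x)=0$, and move $p$ a fraction $\eta$ of the way toward the point mass at $x$. Since $W>0$, this changes $\Delta$ by $\lambda\eta\log\eta+O(\eta)$, which is negative for small $\eta$. So $\Delta>0$ on the boundary of the simplex. The first claim follows by continuity and compactness.

A zero of $\Delta$ is therefore an interior minimum. By stationarity, the difference between the two sides of \eqref{eq:kkt} does not depend on $x$. Its mean under $p$ is $-\Delta(p)=0$.
\end{IEEEproof}

For a law $\mu$ on $\X^t$, define its \emph{deficit}
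\begin{equation}\label{eq:deficit}
\Delta_t(\mu)=\E_\mu\sum_{i\le t}g(X_i)+\lambda\D(\mu\|P_X^t)-\D(\mu W\|P_Y^t).
\end{equation}
Let $X_1^t\sim\mu$, and let $Y_1^t$ be the channel output. Let $\sigma_i$ be the law of $X_i$ given $Y_1^{i-1}$, and $\pi_i$ its law given $X_1^{i-1}$. Put
\[
q_i(x)=\frac{\sigma_i(x)W(Y_i|x)}{\sigma_iW(Y_i)}.
\]
The next identity is the usual single-letterization, with its slack retained.

\begin{lemma}\label{lem:identity}
$\Delta_t(\mu)=\sum_{i\le t}\E\Delta(\sigma_i)+\lambda G$, where
\[
G=\sum_{i\le t}\E\,\D(\pi_i\|\sigma_i)=\E\,\D\Big(\mu(\cdot\mid Y_1^t)\,\Big\|\,\prod_{i\le t}q_i\Big).
\]
\end{lemma}

\begin{IEEEproof}
Define $G=\E\log[\mu(X_1^t)/\prod_i\sigma_i(X_i)]$. Then $\D(\mu\|P_X^t)=G+\sum_i\E\D(\sigma_i\|P_X)$. Also $\mu W(Y_1^t)=\prod_i\sigma_iW(Y_i)$, so $\D(\mu W\|P_Y^t)=\sum_i\E\D(\sigma_iW\|P_Y)$. Substituting in \eqref{eq:deficit} gives the identity.

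The first expression for $G$ holds because $X_i$ has law $\pi_i$ given $(X_1^{i-1},Y_1^{i-1})$. For the second, multiply the numerator and denominator in the definition of $G$ by $\prod_iW(Y_i|X_i)/\mu W(Y_1^t)$.
\end{IEEEproof}

Call a law on $\X$ \emph{soft} if all its entries are at least $c_0\min_{x,y}W(y|x)$. By Lemma~\ref{lem:kkt},
\begin{equation}\label{eq:soft}
q_i\text{ is not soft}\quad\Longrightarrow\quad\Delta(\sigma_i)\ge c_0.
\end{equation}

\subsection{The cost of an update}\label{app:pin}

Fix a large scale $\ell$, and set
\[
a=\lceil\log\ell\rceil,\qquad w=\ell/a,\qquad L=\lceil a\ell\rceil,\qquad
\theta_0=\frac1{a\sqrt\ell},\qquad
\kappa=\lambda\Big(\frac12\log\ell-6\log a\Big).
\]

\begin{lemma}\label{lem:thin}
Let $m\le L$, and let $\cA\subset\X^m$ satisfy $0<P_X^m(\cA)\le e^{-w}$. There is $\cA'\subset\cA$ with $P_X^m(\cA')\ge(1-a^{-2})P_X^m(\cA)$ such that, for every product law $q=\prod_{i\le m}q_i$,
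\[
q(\cA')\le Ca^4\ell^{-1/2}e^{\theta_0k},
\]
where $k$ is the number of factors $q_i$ that are not soft.
\end{lemma}

\begin{IEEEproof}
We bound the time that a random path spends in $\cA'$, in the spirit of Lubell's proof of Sperner's theorem \cite{lubell}. Let $(\mathbf X(\theta))_{\theta\ge0}$ be the Markov process on $\X^m$ that resamples each coordinate from $P_X$ at rate one, independently across coordinates.

We use small-set expansion: in stationarity, for $0\le\theta\le1$,
\begin{equation}\label{eq:sse}
\Pr(\mathbf X(0)\in\cA,\ \mathbf X(\theta)\in\cA)\le P_X^m(\cA)^{1+c\theta}.
\end{equation}
This follows from hypercontractivity \cite{ag,dsc}. Indeed, the semigroup $T_\theta$ of the process is self-adjoint and satisfies $\|T_{\theta/2}\phi\|_2\le\|\phi\|_{1+e^{-c'\theta}}$, with $c'>0$ depending only on $P_X$. Taking $\phi=1_{\cA}$ gives \eqref{eq:sse}.

Let $u(x)=\int_0^1\Pr(\mathbf X(\theta)\in\cA\mid\mathbf X(0)=x)\,d\theta$. By \eqref{eq:sse}, the mean of $u$ under $P_X^m(\cdot\mid\cA)$ is at most $1/(cw)$. By Markov's inequality, the set
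\[
\cA'=\{x\in\cA:\ u(x)\le a^2/(cw)\}
\]
has the required mass. Apply the strong Markov property at the first visit to $\cA'$. From any initial law, the expected time spent in $\cA'$ during $[0,1]$ is then at most $a^2/(cw)$.

Start the process from $q$. Its law at time $\theta$ is $q^\theta=\prod_iq_i^\theta$, where $q_i^\theta=e^{-\theta}q_i+(1-e^{-\theta})P_X$. For some $\theta\in(0,\theta_0]$ we therefore have
\[
q^\theta(\cA')\le\frac{a^2}{cw\theta_0}\le Ca^4\ell^{-1/2}.
\]

It remains to compare $q$ with $q^\theta$. If $q_i$ is soft, then $z_i=q_i/q_i^\theta-1$ satisfies $|z_i|\le C\theta$ and has mean zero under $q_i^\theta$. By Hoeffding's lemma, $\E(1+z_i)^a\le\E e^{az_i}\le e^{Ca^2\theta^2}$. For the other factors, $q_i/q_i^\theta\le e^\theta$. H\"older's inequality gives
\[
q(\cA')\le q^\theta(\cA')^{1-1/a}\exp(CaL\theta_0^2+\theta_0k).
\]
The claim follows because $aL\theta_0^2\le2$ and $\ell^{1/a}\le e$.
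\end{IEEEproof}

Now fix a streaming encoder. For $s\le t$, let
\[
r_{s,t}=-\log\Pr(M_1^t\mid\omega,X_1^s),
\]
evaluated at the realized messages. This is the information released by time $t$ about the samples after $s$.

We divide time into \emph{segments} with boundaries $0=s_0<s_1<\cdots$. Given $s_j=s$, let $s_{j+1}$ be the first $t\in(s,s+L]$ with $r_{s,t}\ge w$, and call the segment \emph{active}. If there is no such $t$, put $s_{j+1}=s+L$ and call it \emph{idle}. If $s(t)$ denotes the last boundary at or before $t$, then
\begin{equation}\label{eq:stale}
r_{s(t),t}<w.
\end{equation}

For an active segment $(s,t]$, let $\cA$ be the set of strings $x_{s+1}^t$ that, together with $(\omega,X_1^s)$, produce the realized $M_1^t$. Its probability is $e^{-r_{s,t}}\le e^{-w}$. Call the segment \emph{pinned} if $X_{s+1}^t$ lies in the subset $\cA'$ of Lemma~\ref{lem:thin}. Let $N_t$ be the number of pinned segments completed by time $t$.

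Since $\cA$ is nonempty, its probability is at least $(\min_xP_X(x))^{t-s}$. Hence every segment has length at least $cw$.

For fixed $\omega$, the \emph{cell} of a message string $m_1^t$ is the set of $x_1^t$ that produce it.

\begin{proposition}\label{prop:pin}
For all large $\ell$ and every streaming encoder:
\begin{itemize}
\item[i)] For every $\omega$ and every law $\mu$ supported on one cell in $\X^t$,
\[
\Delta_t(\mu)\ge\kappa\,\E_\mu N_t-Ct/\ell.
\]
\item[ii)] Let $T$ be a bounded stopping time of the filtration $\sigma(\omega,X_1^t)$. The expected number of unpinned segments that start before $T$ is at most $C(1+\E T/(a\ell))$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
i) Fix $\omega$, the string $m_1^t$, and a product law $q$ on $\X^t$ with $k$ factors that are not soft. For $x$ in the cell, define
\[
F(x)=\prod_j\frac{\phi_j(x)}{1+1/a},
\]
where the product is over the segments completed by time $t$. Here $\phi_j=\exp(\kappa/\lambda-\theta_0k_j)$ if segment $j$ is pinned and contains $k_j$ factors that are not soft. Otherwise $\phi_j=1$.

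Suppose $s$ is a boundary. The pair $(x_1^s,m_1^t)$ determines whether the next segment ends by time $t$. If it does, the pair also determines its end, whether it is active, and its set $\cA'$. By Lemma~\ref{lem:thin}, the $q$-weighted sum of $\phi_j$ over the letters of that segment is at most
\[
1+e^{\kappa/\lambda}Ca^4\ell^{-1/2}=1+Ca^{-2}\le1+1/a.
\]
Backward induction over the segments gives $\sum_xq(x)F(x)\le1$, where the sum is over the cell.

There are at most $Cat/\ell$ completed segments. By Jensen's inequality, every law $\mu'$ on the cell satisfies
\[
\D(\mu'\|q)\ge\E_{\mu'}\log F\ge\frac\kappa\lambda\E_{\mu'}N_t-\theta_0k-Ct/\ell.
\]
Apply this to $\mu'=\mu(\cdot\mid Y_1^t)$ and the product law of Lemma~\ref{lem:identity}, and average over $Y_1^t$. Using \eqref{eq:soft},
\[
\lambda G\ge\kappa\,\E_\mu N_t-\frac{\lambda\theta_0}{c_0}\sum_i\E\Delta(\sigma_i)-Ct/\ell.
\]
For large $\ell$ we have $\lambda\theta_0\le c_0$, and Lemma~\ref{lem:identity} gives the claim.

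ii) At most $1+T/L$ idle segments start before $T$, and at most $1+CaT/\ell$ segments in all. Condition on $(\omega,X_1^s)$ at the start of a segment and on the messages up to its end. If the segment is active, its letters then have law $P_X^{t-s}(\cdot\mid\cA)$. So, given the past, a segment is active but unpinned with probability at most $a^{-2}$. The event that it starts before $T$ is determined by that past. Summing over segments proves the claim.
\end{IEEEproof}

\subsection{Bounds on likelihood ratios}\label{app:llr}

We convert Proposition~\ref{prop:pin} into a bound that holds with high probability. The duality step is of the kind used in \cite{lhv}. From now on, $P_Y(\cdot)$ also denotes the product law on strings.

\begin{lemma}\label{lem:path}
Let $1\le s\le t$, and suppose that $M_1^t$ takes at most $e^H$ values for each $\omega$. Put
\[
\Lambda=\log\frac{\Pr(Y_1^s\mid\omega,M_1^t)}{P_Y(Y_1^s)},\qquad
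\bar\Lambda=\E[\Lambda\mid\omega,X_1^\infty].
\]
Then, for $z>0$,
\begin{align}
\Pr\Big(\bar\Lambda>\lambda(H+z)+\sum_{i\le s}g(X_i)-\kappa N_s+Cs/\ell\ \Big|\ \omega\Big)&\le e^{-z},\label{eq:path1}\\
\Pr\big(|\Lambda-\bar\Lambda|>z\mid\omega,X_1^\infty\big)&\le2e^{-cz^2/s}.\label{eq:path2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $\omega$ and a value $m$ of $M_1^t$. On $\{M_1^t=m\}$ we have $\bar\Lambda=\psi_m(X_1^s)$, where
\[
\psi_m(x)=\sum_yW^s(y|x)\log\frac{\Pr(Y_1^s=y\mid\omega,m)}{P_Y(y)}.
\]
For every law $\mu$ on the cell of $m_1^s$, Proposition~\ref{prop:pin} gives
\[
\E_\mu\psi_m\le\D(\mu W\|P_Y^s)\le\E_\mu\Big[\sum_{i\le s}g(X_i)-\kappa N_s\Big]+\lambda\D(\mu\|P_X^s)+Cs/\ell.
\]
By the Gibbs variational formula,
\[
\sum_{x\text{ in the cell}}P_X^s(x)\exp\Big\{\frac1\lambda\Big(\psi_m(x)-\sum_{i\le s}g(x_i)+\kappa N_s-Cs/\ell\Big)\Big\}\le1.
\]
Sum over $m$, use $\Pr(m\mid\omega,x)\le1$, and apply Markov's inequality. This proves \eqref{eq:path1}.

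The law of $Y_1^s$ given $(\omega,M_1^t)$ is an output law of the positive channel $W$. Changing one $Y_i$ therefore changes $\Lambda$ by at most $C$. The bounded differences inequality gives \eqref{eq:path2}.
\end{IEEEproof}

We also use the following consequence of Markov's inequality. If $V$ is discrete and $\tilde p$ is a $\mathcal G$-measurable law, then
\begin{equation}\label{eq:compare}
\Pr\big(\tilde p(V)>e^w\Pr(V\mid\mathcal G)\ \big|\ \mathcal G\big)\le e^{-w}.
\end{equation}
For $\nu\le s\le t$, define
\[
\Lambda_{\nu,t}=\log\frac{\Pr(Y_{\nu+1}^t\mid\omega,M_1^t)}{P_Y(Y_{\nu+1}^t)},\qquad
\Theta_{s,t}=\log\frac{\Pr(Y_{s+1}^t\mid\omega,M_1^t,X_1^s)}{P_Y(Y_{s+1}^t)}.
\]
Since $Y_{s+1}^t$ is independent of $(\omega,X_1^s)$, Bayes' rule gives
\begin{equation}\label{eq:theta}
\Theta_{s,t}\le r_{s,t}.
\end{equation}
Apply \eqref{eq:compare} to $V=Y_{s+1}^t$, with $\mathcal G=\sigma(\omega,M_1^t,X_1^s,Y_1^s)$ and $\tilde p=\Pr(\cdot\mid\omega,M_1^t,Y_{\nu+1}^s)$. Except with conditional probability $e^{-w}$,
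\begin{equation}\label{eq:split}
\Lambda_{\nu,t}\le\log\frac{\Pr(Y_{\nu+1}^s\mid\omega,M_1^t)}{P_Y(Y_{\nu+1}^s)}+\Theta_{s,t}+w.
\end{equation}

\subsection{A block code}\label{app:code}

Let the finite-valued $U$ attain $\xi(R)$, with $P_U>0$. Then $I(U;X)=R$ and $\E\Delta(P_{X|U})=0$. By Lemma~\ref{lem:kkt}, the functions
\[
\jmath(u,x)=\log\frac{P_{X|U}(x|u)}{P_X(x)},\qquad
\imath(u,y)=\log\frac{P_{Y|U}(y|u)}{P_Y(y)}
\]
are bounded. For any symbols $U_i$ computed from the seed and the $X$ stream, \eqref{eq:kkt} gives
\begin{equation}\label{eq:score}
\imath(U_i,Y_i)=\lambda\jmath(U_i,X_i)+g(X_i)+\zeta_i.
\end{equation}
Given the seed and the $X$ stream, the $\zeta_i$ are independent, bounded and centered. If instead the $Y$ stream is independent of the $X$ stream, the variables $e^{\imath(U_i,Y_i)}$ are conditionally independent with mean one.

The next lemma is a version of the classical redundancy bound \cite{pilc,zyw} that also controls partial sums.

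\begin{lemma}\label{lem:code}
Let $m$ be large, and let the integer $Q$ satisfy $mR-2\log m\le\log Q\le mR$. There is a map $X_1^m\mapsto U_1^m$ with at most $Q$ values such that $S_k=\sum_{i\le k}\jmath(U_i,X_i)$ satisfies
\[
\E\Big(\log Q-\tfrac12\log m-2\log\log m-S_m\Big)^+\le C,\qquad
\E\max_{k\le m}\Big|S_k-\frac kmS_m\Big|\le m^{2/3}.
\]
\end{lemma}

\begin{IEEEproof}
Draw $Q$ codewords independently from $P_U^m$. Select the first one that maximizes $S_m$. Put $z=\log Q-\frac12\log m-2\log\log m$.

Fix $x_1^m$ whose type is within $m^{-1/3}$ of $P_X$. The other strings contribute $o(1)$ to the first expectation. Let
\[
\Psi(\theta)=\sum_i\log\sum_uP_U(u)e^{\theta\jmath(u,x_i)},
\]
so that $\Psi(1)=0$. Since $I(U;X)>0$, the function $\jmath(\cdot,x)$ is nonconstant for some $x$. Thus $cm\le\Psi''\le Cm$ on $[\frac12,2]$.

We have $\Psi'(1)=mR+O(m^{2/3})$. Hence there is $\theta$ with
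\[
\theta\Psi'(\theta)-\Psi(\theta)=z,\qquad|\theta-1|\le C|z-\Psi'(1)|/m.
\]
By Taylor's theorem, $z-\Psi'(\theta)\le C(z-\Psi'(1))^2/m$. This bound has expectation $O(1)$, because $\Psi'(1)$ is a sum of $m$ bounded i.i.d.\ terms with mean $R$.

Tilt the law of one codeword by $\exp(\theta\sum_i\jmath(u_i,x_i))$. By the Berry--Esseen theorem, for a large constant $C_0$, its score lies in $[\Psi'(\theta),\Psi'(\theta)+C_0]$ with tilted probability at least $c/\sqrt m$. Its untilted probability of reaching $\Psi'(\theta)$ is therefore at least
\[
ce^{-z}/\sqrt m=c(\log m)^2/Q.
\]
All $Q$ codewords fail to reach it with probability at most $e^{-c(\log m)^2}$. This proves the first bound on average over codebooks.

Under the random codebook, the selected pairs $(U_i,X_i)$ are exchangeable. Hoeffding's inequality for sampling without replacement \cite{hoeffding} bounds the average of the second quantity by $C\sqrt{m\log m}$. By Markov's inequality, some codebook is within a factor three of both averages.
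\end{IEEEproof}

With a single block of length $n$, \eqref{eq:score} shows that $\sum_i\imath(U_i,Y_i)\ge n\xi-O(\sqrt n)$ with probability at least $1-\epsilon$. A threshold test then gives the bound $\Gap_n\le O(\sqrt n)$ quoted in Section~\ref{sec:fixed}.

\subsection{Proof of Theorem \ref{th:fixed}}\label{app:fixed}

\begin{IEEEproof}
i) Take $\ell=\sqrt{n\log n}$, so that $\kappa\sim\frac\lambda4\log n$. Fix $t\le n$, and write $s(t)=s_j$.

Apply \eqref{eq:split} with $\nu=0$, and \eqref{eq:path1} with $H=tR$ and $z=w$. By a union bound, both hold for all $s\le t$ with probability $1-o(1)$. We may use \eqref{eq:path2} at $s=s(t)$, because $s(t)$ is determined by $(\omega,X_1^\infty)$. Kolmogorov's inequality gives $\max_{s\le n}|\sum_{i\le s}g(X_i)-s\xi_0|=o_P(\ell)$. Proposition~\ref{prop:pin}\,ii) gives $\kappa(j-N_{s_j})=o_P(\ell)$.

Combining these facts with \eqref{eq:stale} and \eqref{eq:theta}, we obtain, uniformly in $t\le n$,
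\begin{equation}\label{eq:loss}
t\xi-\Lambda_{0,t}\ge\xi_0(t-s_j)+\kappa j-o_P(\ell).
\end{equation}

For every $z$, a change of measure gives $1-\epsilon\le\Pr(\Lambda_{0,t}>z)+e^z\beta_t(\epsilon,f)$. Suppose $\Gap_t\le\alpha\ell$, and take $z=t\xi-\alpha\ell-w$. Fix $\alpha'>\alpha$. By \eqref{eq:loss}, with probability at least $1-\epsilon-o(1)$,
\[
\xi_0(t-s_j)+\kappa j\le\alpha'\ell.
\]
On every sample path, the number of times $t$ with this property is at most
\[
\sum_{0\le j\le\alpha'\ell/\kappa}\Big(1+\frac{\alpha'\ell-\kappa j}{\xi_0}\Big)
=(1+o(1))\frac{2\alpha'^2n}{\lambda\xi_0}.
\]
Take expectations and let $\alpha'\downarrow\alpha$.

ii) Ignore a fixed initial stretch of samples. After it, give the block that starts at time $t$ the length $m=\lceil\sqrt{\lambda t\log t/(2\xi)}\rceil$. Encode it by Lemma~\ref{lem:code} with $Q=\lfloor e^{mR}\rfloor$, and send the index when the block ends. This encoder has rate $R$.

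By time $n$ there are $(1+o(1))\sqrt{8\xi n/(\lambda\log n)}$ completed blocks. Consider $\sum\imath(U_i,Y_i)$ over these blocks. By \eqref{eq:score}, the logarithmic loss relative to $n\xi$ is at most $(\frac\lambda4+o(1))\log n$ per block. The unfinished block loses at most $(1+o(1))\sqrt{\lambda\xi n\log n/2}$. The remaining error has expectation $O(\sqrt n)$.

Thus the sum exceeds a threshold $z=n\xi-(1+o(1))\sqrt{2\lambda\xi n\log n}$ with probability tending to one under $H_0$. Under $H_1$, it does so with probability at most $e^{-z}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}: converse}\label{app:converse}

\begin{IEEEproof}
Take $\ell=l_b$ and $n=\lceil b/\xi\rceil$. Consider schemes with $\E_\infty\tau\ge e^b$ and Pollak delay $\mathsf D$. We may assume $\mathsf D\le n+2\ell$. In this proof, constants may also depend on the bound on $B/\ell$.

\emph{Step 1: a random change point.}
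Truncate $\tau$ at a deterministic time so that $\Gamma\triangleq\E_\infty\tau$ lies in $[e^b/2,e^b/2+1]$. This does not increase the Pollak delay.

We put all change points on one probability space. Let $(X_i,Y_i)$ be i.i.d.\ with law $P_{XY}$, and let $(Y_i')$ be an independent i.i.d.\ sequence with law $P_Y$. Let $\tau_\nu$ be the alarm time when the detector reads $Y_i'$ for $i\le\nu$ and $Y_i$ afterwards. We include $(Y_i')$ in $\omega$. Then the event $\{\tau_\nu>\nu\}=\{\tau_\infty>\nu\}$ is determined by $(\omega,M_1^\nu)$.

As for the stationary delay in \cite{pt}, define a probability law $\PP$ on pairs (change point, sample path) by
\[
\EE\phi_\nu=\frac1\Gamma\,\E\sum_{\nu=0}^{\tau_\infty-1}\phi_\nu.
\]
Put $d=\min(\tau_\nu-\nu,2n)-n$. Since $\EE d\le\mathsf D-n$, it suffices to prove that $\EE d\ge(1-o(1))\ell$.

Call a quantity \emph{negligible} if it is at most $b^{O(1)}e^{-b}$ in absolute value. Cancellation of terms gives
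\begin{equation}\label{eq:shift}
|\EE\phi_{\nu+j}-\EE\phi_\nu|\le2|j|\sup|\phi|/\Gamma.
\end{equation}
This is negligible when $j$ and $\phi$ are polynomially bounded in $b$.

\emph{Step 2: accumulated evidence.}
Let $T=\tau_\infty+2n$ and $Z=(T,M_1^T)$. Given $(\omega,Z)$, the law $\mu$ of $X_1^T$ is $P_X^T$ conditioned on a cell. Let $\sigma_i$ and $\pi_i$ be the laws of $X_i$ given $(\omega,Z,Y_1^{i-1})$ and $(\omega,Z,X_1^{i-1})$, respectively. Define
\[
\Phi(t)=\sum_{1\le i\le t}\D(\sigma_iW\|P_Y),\qquad
\delta=\E\Delta_T(\mu)/\Gamma.
\]
The process $\Phi$ is nondecreasing, has bounded increments, and vanishes for $t\le0$.

The link constraint gives $H(Z\mid\omega)\le R\,\E T+B+H(T)$, where $H(T)\le\log(e\E T)=O(b)$. By \eqref{eq:deficit} and Wald's identity,
\[
\Gamma\delta=\xi_0\E T+\lambda H(Z\mid\omega)-\E\Phi(T)\le\xi\,\E T-\E\Phi(T)+O(b).
\]
Hence, up to a negligible term,
\begin{equation}\label{eq:slope}
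\EE[\Phi(\nu+1)-\Phi(\nu)]\le\xi-\delta.
\end{equation}
Let $\rho=\PP(\nu\text{ is a segment boundary})$. Every segment that starts before $\tau_\infty$ ends by time $T$. The two parts of Proposition~\ref{prop:pin} therefore give
\begin{equation}\label{eq:rho}
\delta\ge\kappa\rho-O(1/\ell).
\end{equation}

\emph{Step 3: what an alarm requires.}
We use the standard change of measure for detection delays \cite{lai}. For $t>\nu$,
\[
\Pr(\tau_\nu=t,\ \Lambda_{\nu,t}<b-w)\le e^{b-w}\Pr(\tau_\infty=t).
\]
Summing over $t$ and over $\nu\in[t-2n,t)$ gives
\begin{equation}\label{eq:alarm}
\PP(\tau_\nu\le\nu+2n,\ \Lambda_{\nu,\tau_\nu}<b-w)\le4ne^{-w}.
\end{equation}

Define
\[
\Lambda^*_{\nu,s}=\log\frac{\Pr(Y_{\nu+1}^s\mid\omega,Z,Y_1^\nu)}{P_Y(Y_{\nu+1}^s)}
=\sum_{\nu<i\le s}\log\frac{\sigma_iW(Y_i)}{P_Y(Y_i)}.
\]
Let $\nu\le s\le t\le\nu+2n$. On $\{\tau_\infty>\nu\}$, the string $M_1^t$ is a function of $Z$. So \eqref{eq:compare} and \eqref{eq:split} show that, except with $\PP$-probability $2e^{-w}$,
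\[
\Lambda_{\nu,t}\le\Lambda^*_{\nu,s}+\Theta_{s,t}+2w.
\]

Next apply Lemma~\ref{lem:path} to the encoder restarted at time $s$, with seed $(\omega,X_1^s)$ and $H=(t-s)R+B$. Together with Hoeffding's inequality for $\sum g(X_i)$, it gives a constant $K_0$ such that
\[
\Theta_{s,t}\le\xi(t-s)+K_0\ell
\]
except with conditional probability $b^{-5}$. This step uses $B=O(\ell)$.

In each of these bounds the conditioning determines whether $\tau_\infty>\nu$, so the bounds hold under $\PP$. Take a union over $(s,t)$, and use \eqref{eq:alarm} and \eqref{eq:theta}. We obtain an event $\mathcal E$ with $\PP(\mathcal E^c)\le b^{-2}$ on which the following holds. If $\tau_\nu\le\nu+2n$, then for every $s\in[\nu,\tau_\nu]$,
\begin{equation}\label{eq:need}
b-3w\le\Lambda^*_{\nu,s}+\min\{r_{s,\tau_\nu},\ \xi(\tau_\nu-s)+K_0\ell\}.
\end{equation}

The process $\Lambda^*_{\nu,s}-\Phi(s)+\Phi(\nu)$ is a martingale in $s$ for the filtration $\sigma(\omega,Z,Y_1^s)$, with bounded increments. Let $\chi$ be its largest absolute value on $[\nu,\nu+2n]$. By Doob's inequality, $\EE\chi=O(\sqrt n)=o(\ell)$.

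\emph{Step 4: coarse bounds.}
Choose an integer $k=O(\ell)$ with $\xi k\ge K_0\ell+3w+\xi$. Put $n_0=n-k$ and
\[
V=n_0-\frac{\Phi(\nu+n_0)-\Phi(\nu)}\xi.
\]
Use \eqref{eq:need} first at $s=\nu$, which shows that $\tau_\nu\ge\nu+n_0$, and then at $s=\nu+n_0$. On $\mathcal E$ this gives
\begin{equation}\label{eq:coarse}
d\ge-k,\qquad d\ge V-k-\chi/\xi.
\end{equation}
Both inequalities also hold when $\tau_\nu>\nu+2n$, because $V\le n$. The variables $d$ and $V$ are $O(n)$, so $\mathcal E^c$ contributes $o(1)$ to their expectations.

Since $\EE d\le2\ell$, \eqref{eq:coarse} gives the first of the following bounds. The second follows from \eqref{eq:slope} and \eqref{eq:shift}:
\begin{equation}\label{eq:V}
\EE V^+=O(\ell),\qquad\EE V\ge n_0\delta/\xi-o(1).
\end{equation}
In particular, $\delta\to0$.

\emph{Step 5: evidence accumulates at an even pace.}
We claim that for every constant $K$, under $\PP$,
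\begin{equation}\label{eq:even}
\max_{|j|\le K\ell}|\Phi(\nu+j)-\Phi(\nu)-j\xi|=o_P(\ell).
\end{equation}
By monotonicity of $\Phi$ and \eqref{eq:shift}, it suffices to treat $j=\lfloor x\ell\rfloor$ for a fixed $x>0$.

Let $\mathsf e$ be the empirical distribution of $\sigma_{\nu+1},\dots,\sigma_{\nu+j}$ on the simplex. By Lemma~\ref{lem:identity}, for $1\le i\le j$,
\[
\EE\big[\Delta(\sigma_{\nu+i})+\lambda\D(\pi_{\nu+i}\|\sigma_{\nu+i})\big]\le\delta.
\]
So $\int\Delta\,d\mathsf e\to0$ in probability.

By Pinsker's inequality, the barycenter of $\mathsf e$ is asymptotically equal to $j^{-1}\sum_i\pi_{\nu+i}$. By the martingale law of large numbers, this average is asymptotically equal to the type of $X_{\nu+1}^{\nu+j}$. Those letters are i.i.d.\ with law $P_X$ under $\PP$. Hence the barycenter tends to $P_X$ in probability.

Any distribution on the simplex with barycenter $P_X$ and $\int\Delta=0$ defines a test channel with $I(U;Y)=\xi_0+\lambda I(U;X)$. The supporting line meets the graph only at $R$, so this channel has $I(U;Y)=\xi$. By weak compactness, $\int\D(pW\|P_Y)\,d\mathsf e(p)\to\xi$ in probability. This proves \eqref{eq:even}. By \eqref{eq:shift}, it also holds with $\nu+n_0$ in place of $\nu$.

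\emph{Step 6: the wait for an update.}
On $\mathcal E\cap\{\tau_\nu\le\nu+2n\}$ we have $s(\tau_\nu)\ge\nu+n_0-L\ge\nu$. So \eqref{eq:need} and \eqref{eq:stale} give
\[
\Phi(s(\tau_\nu))-\Phi(\nu)\ge b-4w-\chi.
\]
Fix $\eta>0$ and a constant $K>2$ with $K\ell>k$. Uniformly over integers $y$ with $|y|\le K\ell$,
\begin{align*}
\PP(d\le y)
&\le\PP\big(\Phi(s(\nu+n+y))-\Phi(\nu)\ge b-\xi\eta\ell\big)+o(1)\\
&=\PP\big(\Phi(s(\nu+n))-\Phi(\nu-y)\ge b-\xi\eta\ell\big)+o(1),
\end{align*}
where the second line uses \eqref{eq:shift}.

Let $A=\min\{\nu+n-s(\nu+n),\lfloor2\ell\rfloor\}$ be the truncated age of the segment at time $\nu+n$. By \eqref{eq:even},
\[
\Phi(s(\nu+n))-\Phi(\nu-y)\le\Phi(\nu+n-A)-\Phi(\nu-y)=b+\xi(y-V-A)+o_P(\ell).
\]
It follows that $\PP(d\le y)\le\PP(V+A\le y+2\eta\ell)+o(1)$. Sum over $y$, using $d\ge-k$ on $\mathcal E$, to get
\[
\EE\min(d,K\ell)\ge\EE\min(V+A,K\ell)-2\eta\ell-o(\ell).
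\]
The second inequality in \eqref{eq:coarse} gives
\[
\EE(d-K\ell)^+\ge\EE(V-k-K\ell)^+-o(\ell).
\]
Adding the two bounds,
\[
\EE d\ge\EE V+\EE A-(k+2\ell)\,\PP(V>(K-2)\ell)-2\eta\ell-o(\ell).
\]
By \eqref{eq:V}, the probability on the right is $O(1/(K-2))$. Since $K$ and $\eta$ are arbitrary,
\begin{equation}\label{eq:two}
\EE d\ge\EE V+\EE A-o(\ell).
\end{equation}

\emph{Step 7: conclusion.}
By \eqref{eq:lb}, $n_0\kappa/\xi\sim\ell^2/2$. Thus \eqref{eq:rho} and \eqref{eq:V} give
\[
\EE V\ge(1-o(1))\frac{\ell^2\rho}2-o(\ell).
\]
For an integer $1\le j\le2\ell$, the event $A<j$ requires a boundary at one of $j$ specified times. By \eqref{eq:shift}, $\PP(A\ge j)\ge1-j\rho$ up to a negligible term. Summing over $j\le\min(1/\rho,2\ell)$,
\[
\EE A\ge\min\Big(\frac1{2\rho},\ell\Big)-2.
\]
Finally, $\ell^2\rho/2+1/(2\rho)\ge\ell$. Substituting in \eqref{eq:two} gives $\EE d\ge(1-o(1))\ell$.
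\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}: direct parts}\label{app:direct}

\begin{IEEEproof}
Let $l$ be an integer of order $l_b$.

\emph{Encoder.}
Divide time into frames. A frame consists of $\lceil\log b\rceil$ blocks of length $l$, followed by two blocks of lengths $\lfloor J/2\rfloor$ and $\lceil J/2\rceil$. The sensor draws $J$ uniformly from $\{l+1,\dots,2l\}$, independently for each frame. All block lengths lie in $[l/2,l]$.

When a block of length $m$ ends, the sensor sends $\lfloor mR/\log2\rfloor$ bits. In the block just before the two variable ones, $\lceil\log_2l\rceil$ of these bits announce $J$. All other bits carry the index of the code in Lemma~\ref{lem:code}. The detector therefore knows each block length in advance.

The blocks that end in $(s,t]$ have total length at most $t-s+l$. In a tree, the number of leaves is at most the largest product of branching numbers along a path. Hence the encoder fits an $(R,Rl)$ link.

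\emph{Detector.}
Write $\imath_i=\imath(U_i,Y_i)$. Let $\tau^0$ be the first $t$ such that $\sum_{j<i\le t}\imath_i\ge b$ for some $j<t$. The alarm is raised at the end of the block that contains $\tau^0$.

Suppose there is no change, and condition on the $U$ stream. Then
\[
\sum_{0\le j<t}\exp\Big(\sum_{j<i\le t}\imath_i\Big)-t
\]
is a martingale with mean zero. Optional stopping and Fatou's lemma give $\E_\infty\tau^0\ge e^b$.

\emph{Evidence after the change.}
Fix $\nu$. Condition on $Y_1^\nu$, on the blocks completed by time $\nu$, and on the values of $J$ up to and including the current frame. This determines $\mathcal F_\nu$. The letters $X_i$ in the unfinished block and in later blocks remain i.i.d. All estimates below are uniform in $\nu$ and in the conditioning.

Fix $\eta>0$, and put
\[
m_0=\Big\lceil\frac b\xi+\frac{l_b^2}{2l}+\eta l\Big\rceil,\qquad
t_0=\nu+m_0,\qquad\Sigma=\sum_{\nu<i\le t_0}\imath_i.
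\]
The window $(\nu,t_0]$ meets $(1+o(1))b/(\xi l)$ blocks. A vanishing fraction of them announce a value of $J$. By \eqref{eq:score} and Lemma~\ref{lem:code},
\[
\Sigma\ge\xi m_0-(1+o(1))\frac b{\xi l}\cdot\frac\lambda2\log l-\chi'.
\]
Here $\chi'\ge0$ and $\E\chi'=O(\sqrt b+b/l+l^{2/3})=o(l)$. The first of these three terms comes from the sums of $g(X_i)$ and $\zeta_i$. The second comes from the first bound in Lemma~\ref{lem:code}. The third comes from its second bound, applied to the two partial blocks.

By \eqref{eq:lb}, the middle term equals $(1+o(1))\xi l_b^2/(2l)$. So $\Sigma\ge b+\xi\eta l/2-\chi'$ for large $b$, and
\begin{equation}\label{eq:short}
\Pr(\Sigma<b)=o(1),\qquad\E(b-\Sigma)^+=o(l).
\end{equation}

\emph{Waiting time.}
Let $t_1$ be the end of the block that contains $t_0$. Condition further on every $J$ except that of the frame after the current one. That frame ends by time $\nu+O(l\log b)$, long before $t_0$. The position of $t_0$ is then uniform over $l$ consecutive positions in a fixed pattern of blocks of length at most $l$.

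Let $e$ be the last block end among these positions. A position $t\le e$ waits at most $e-t$ for a block end. A position $t>e$ waits at most $e+l-t$. These bounds take each of the values $0,\dots,l-1$ once. Hence $\E t_1\le t_0+l/2$.

If $\Sigma\ge b$, the alarm is raised by time $t_1$. Otherwise, the sum of the $\imath_i$ over $(\nu,t_1]$ is at least $\Sigma-Cl$. Given the block lengths, later blocks contribute independent sums, each bounded by $Cl$ and with mean at least $\xi/2$ per sample. By optional stopping, the expected further time needed to reach $b$ is at most $C(b-\Sigma+l)$. By \eqref{eq:short}, this case adds $o(l)$ to the delay.

Since $\eta$ is arbitrary, the Lorden delay is at most
\[
\frac b\xi+\frac{l_b^2}{2l}+\frac l2+o(l).
\]
Taking $l=\lfloor l_b\rfloor$ and using the converse proves part ii).

\emph{The constant-rate pipe.}
Send the bits of a block $(s,t]$ during the slots $(s+l,t+l]$. These slots begin after the block has ended, and they carry at least $\lfloor(t-s)R/\log2\rfloor$ bits. The alarm is postponed by $l$, so the excess delay is at most $l_b^2/(2l)+3l/2+o(l)$. Taking $l=\lfloor l_b/\sqrt3\rfloor$ proves part iii).
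\end{IEEEproof}

\end{document}
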